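# Counting and Structure Dependence in Computational Syntax

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao (2019) shows that learnability does not rule out syntactic patterns that count words. I ask which such patterns a multiple context-free grammar can add to an arbitrary context-free language. Among commutative, bounded, deterministic context-free, and substitutable constraints, the answer is exactly the regular ones. Among operations that reorder words by position, it is exactly those computed by two-way finite-state transducers. Even approximate counting is limited: a grammar can confirm that one count exceeds another if and only if it is granted a margin of $n$ against $n^{1+\epsilon}$. Counting modulo $n$ remains possible, but requires grammars of size $n^{2-o(1)}$ in every fixed dimension. A substantial part of structure dependence therefore follows from mild context-sensitivity alone.

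## 1 Introduction

One of the oldest questions in generative grammar is why syntactic rules refer to phrases and not to numerical positions. Chomsky (1965, 1968) points out that no language forms a construction by reversing a sentence, exchanging its odd and even words, or marking its midpoint, and he attributes these gaps to Universal Grammar. The competing view is that such patterns are missing because learners do badly on them. This view has recently been tested on neural language models (Kallini et al., 2024).

Formal results have so far offered little support to either explanation. Minimalist Grammars and the weakly equivalent multiple context-free grammars (MCFGs) generate many patterns that count words (Graf, 2013). Examples include $\mathrm{MOD}_n$, the strings of length divisible by $n$, and MIX, the strings with equally many $a$s, $b$s, and $c$s (Salvati, 2015). Hao (2019) observes that both are substitutable, so that they lie at the bottom of the Distributional Learning hierarchy, and suggests excluding them by appeal to well-nestedness and grammar size.

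These two languages contain nothing besides the count. A natural language that obeyed such a constraint would also have its ordinary phrase structure. This paper therefore asks which structure-independent patterns can be *added* to every context-free language without leaving the multiple context-free languages. I assume neither well-nestedness nor a bound on dimension. For four broad classes of constraints, and for all positional reordering operations, I prove that exactly the finite-state patterns can be added. I also determine how accurately an MCFG can compare two counts, and how large it must be to count modulo $n$. The main tool is a theorem showing that an MCFG cannot build a binary-branching phrase and a ternary-branching phrase in step with one another.

Earlier work supplies the positive directions of the two classifications (Engelfriet et al., 1980; Seki et al., 1991), and Duncan et al. (2025b) show that permuting a fixed number of factors preserves dimension. On the negative side, Barloy et al. (2026) study when interleavings of non-regular languages fail to be context-free. For MCFGs, Gilman et al. (2018) and Duncan et al. (2025a) rule out two interleaved bracket systems, in the form of the word problem of $F_2\times F_2$. The question closest to mine is Conjecture 13 of Gilman et al., which concerns one bracket system together with one exact equality of counts. The theorems below treat arbitrary relations among counts, as well as approximations, operations, and grammar size.

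Section 2 gives definitions, and Section 3 proves the main technical theorem. Section 4 applies it to constraints, operations, and approximate counting, and then turns to $\mathrm{MOD}_n$. Section 5 discusses what these results explain and what they leave open.

## 2 Preliminaries

Alphabets are finite. The length of a string $w$ is $|w|$, the number of occurrences of $a$ in $w$ is $|w|_a$, and the empty string is $\varepsilon$. The length of a tuple of strings is the total length of its components. For a context $\mathbf c=c_0\square c_1\cdots\square c_k$ and a tuple $\mathbf x=\langle x_1,\dots,x_k\rangle$, let $\mathbf c\odot\mathbf x=c_0x_1c_1\cdots x_kc_k$. I write $\mathrm{polylog}(n)$ for a quantity bounded, for large $n$, by a fixed power of $\log n$.

A subset of $\mathbb N^s$ is *semilinear* if it is a finite union of sets $\mathbf v_0+\mathbb N\mathbf v_1+\dots+\mathbb N\mathbf v_j$. These are exactly the sets definable in Presburger arithmetic (Ginsburg and Spanier, 1966). They are therefore closed under Boolean operations and projection, and each is a Boolean combination of linear inequalities and congruences.

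### 2.1 Multiple Context-Free Grammars

The nonterminals of an MCFG (Seki et al., 1991) derive tuples of strings. This allows a grammar to equalize the lengths of two phrases by building them simultaneously.

**Example 1.** The following grammar generates $[^n\,]^n\,(^n\,)^n$ for all $n\ge 0$.

$$S(xy)\leftarrow T(x,y)\qquad T\big([x],(y)\big)\leftarrow T(x,y)\qquad T(\varepsilon,\varepsilon)\leftarrow$$

In general, a rule has the form $A(\mathbf y)\leftarrow B_1(\mathbf x_1)\cdots B_r(\mathbf x_r)$, where the components of $\mathbf y$ are strings of terminals and variables. As in Hao (2019), each variable occurs exactly once in $\mathbf y$, and the variables of each $\mathbf x_i$ keep their order. These conventions do not affect generative capacity.

The set of tuples derived by $A$ is $\mathcal L(G,A)$, and the generated language is $\mathcal L(G)$. A $k$-MCFG has tuples with at most $k$ components, and $k$ is called its *dimension*. An MCFL is a language generated by an MCFG of any dimension. The *size* $|G|$ is the number of symbol occurrences in the rules. I assume that no nonterminal is useless, and I fix for each $A$ a context $\mathbf c_A$ with $\mathbf c_A\odot\mathcal L(G,A)\subseteq\mathcal L(G)$.

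The *span* of a node in a derivation tree is the set of string positions produced at or below that node. In a $k$-MCFG it is a union of at most $k$ intervals.

An MCFG is *binary* if each rule has either one or two nonterminals on the right and no terminals, or no nonterminals on the right and at most one terminal. Any MCFG can be made binary at the cost of raising its dimension: give each terminal its own nonterminal, and combine the nonterminals of a long rule two at a time.

MCFLs are closed under homomorphisms, inverse homomorphisms, and intersection with regular languages (Seki et al., 1991). Their Parikh images, meaning their sets of letter-count vectors, are semilinear (Vijay-Shanker et al., 1987).

### 2.2 Constraints and Operations

A structure-independent constraint inspects only the sequence of word classes in a sentence. In the next definition, $L$ is the underlying language and $h$ assigns a class to each word.

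**Definition 2.** A language $K\subseteq\Sigma^*$ is *enforceable* if $L\cap h^{-1}(K)$ is an MCFL for every context-free $L\subseteq\Delta^*$ and every letter-to-letter homomorphism $h:\Delta^*\to\Sigma^*$.

Every regular language is enforceable. The operations considered here move words according to their positions alone.

**Definition 3.** A *rearrangement* $\pi$ consists of an arbitrary permutation $\pi_n$ of $\{1,\dots,n\}$ for each $n$. It acts on a string of length $n$, over any alphabet, by moving the letter at position $i$ to position $\pi_n(i)$. It is *semilinear* if the set of triples $\langle n,i,\pi_n(i)\rangle$ is semilinear.

The identity is a semilinear rearrangement. When discussing a derivation of $\pi(w)$, I name each position by the index it had in $w$.

All the negative results use a single model of phrase structure.

**Definition 4.** The language $D$ is generated by the context-free rules
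$$S\to SS\mid [S]\mid (S)\mid \bullet\mid\varepsilon .$$
For strings $d$ and $w$ of equal length, $d\otimes w$ is the string of pairs of corresponding letters. Let $D\otimes K=\{d\otimes w\mid d\in D,\ w\in K,\ |d|=|w|\}$.

The language $D\otimes K$ is context-free if $K$ is regular, and it is an MCFL if $K$ is enforceable.

## 3 Isolating a Substring

The strategy of Example 1 works because the two phrases have matching shapes. The following theorem says that, for a suitable choice of shapes, every derivation must build a large part of one phrase in isolation. This holds even when the rest of the sentence is polynomially longer than that phrase.

**Theorem 5.** *Let $\pi$ be a semilinear rearrangement, and let $G$ be a binary MCFG with $\mathcal L(G)\subseteq\pi(D\otimes\Sigma^*)$. There are $\gamma>0$ and $B$ with the following property. For every $xuz\in\Sigma^*$ with $|u|\ge B$ and $|xz|\le|u|^{1+\gamma}$, there is a $d\in D$ of length $|xuz|$ such that every derivation of $\pi(d\otimes xuz)$ has a node whose span lies within $u$ and has size at least $|u|^\gamma$.*

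Subsection 3.1 forces spans to respect the bracketing approximately. Subsection 3.2 shows that such spans have few possible sizes. Subsection 3.3 shows that the sizes available in binary and ternary trees are incompatible.

### 3.1 Spans and Brackets

A *shape* is a string of $D$ without round brackets. A *labelling* of a shape changes some of its matched pairs to round brackets. A set of positions *splits* a matched pair if it contains exactly one of the two brackets.

**Lemma 6.** *Let $\pi$ be a rearrangement, and let $G$ be a $k$-MCFG with $\mathcal L(G)\subseteq\pi(D\otimes\Sigma^*)$. For every $w$ of length $n$, every shape of length $n$ has a labelling $d$ such that no span in any derivation of $\pi(d\otimes w)$ splits more than $2\log_2\big(|G|(n+1)^{2k}\big)$ pairs.*

*Proof.* Label the pairs by independent fair coins. Fix a nonterminal $A$ and a sequence of disjoint intervals of $\pi(d\otimes w)$, one for each component of $A$. There are at most $|G|(n+1)^{2k}$ such choices. Let $\mathbf x$ be the tuple occupying these intervals, and suppose that its positions split $t$ pairs.

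If $\mathbf x\in\mathcal L(G,A)$, then $\pi^{-1}(\mathbf c_A\odot\mathbf x)\in D\otimes\Sigma^*$. The length of this string, and the places of its opening and closing brackets, do not depend on the coins. So either membership is impossible, or it requires the brackets to agree in type along a fixed matching.

Each split pair contributes to $\mathbf x$ one bracket whose coin affects no other letter of $\mathbf c_A\odot\mathbf x$. These $t$ brackets lie in at least $t/2$ pairs of the fixed matching. Select one of them from each such pair, and condition on all the other coins. The selected brackets agree with their partners independently, each with probability $1/2$. Thus $\mathbf x\in\mathcal L(G,A)$ has probability at most $2^{-t/2}$. Summing over all choices for which $t$ exceeds the stated bound gives a total less than $1$. ∎

### 3.2 The Sizes of Spans

The shapes we need are evenly branching trees in which every bracket is repeated $M$ times.

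**Definition 7.** Fix $M\ge1$ and $q\in\{2,3\}$. If $N<5M$, let $\sigma_q(N)=\bullet^N$. Otherwise, let
$$\sigma_q(N)=[^M\,\sigma_q(N_1)\cdots\sigma_q(N_q)\,]^M,$$
where the $N_i$ sum to $N-2M$ and differ from one another by at most $1$.

The substrings created by this recursion are called *blocks*, and they form a tree. The *runs* of a block are its two outer bracket strings or, for a leaf, its string of bullets. For $N\ge1$, the runs are nonempty and partition the positions, and the tree has depth at most $\log_2N$.

A block at depth $j$ has length within $4M$ of $Nq^{-j}$. Indeed, an error of $e$ at one level becomes an error of at most $e/2+M+1$ at the next.

**Definition 8.** A set $Y$ of positions is *$(\kappa,p)$-simple* if the string can be divided into at most $\kappa$ intervals, called *cells*, on each of which $Y$ coincides with a union of residue classes modulo $p$.

The next lemma adapts a familiar observation about tree bisection: cutting a few edges of a complete tree produces parts of only a few sizes.

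**Lemma 9.** *Let $N\ge 1$, and let $Y$ be a $(\kappa,p)$-simple set of positions of $\sigma_q(N)$ that splits fewer than $M/p-2p$ pairs. Then $|Y|$ is within $63\kappa M$ of $N\theta/p$, where $\theta$ is a sum of at most $(12\kappa+1)p$ terms $\pm q^{-j}$ with $0\le j\le\log_2N$.*

*Proof.* For a position $i$, let $\delta(i)$ be the fraction of residue classes that $Y$ selects in the cell of $i$. For an interval $I$ within a cell, $|Y\cap I|$ is within $p$ of $\sum_{i\in I}\delta(i)$. The hypothesis gives $p\le M$, so $|Y|$ is within $\kappa M$ of $\sum_i\delta(i)$.

Call a block *dirty* if one of its runs contains the first or last position of a cell, and *clean* otherwise. At most $2\kappa$ blocks are dirty. Each run of a clean block lies in one cell, together with the position that follows it. If the two runs of a clean block had different values of $\delta$, their intersections with $Y$ would differ in size by at least $M/p-2p$, and $Y$ would split that many pairs. Hence $\delta$ takes a single value on the runs of a clean block.

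For a block $v$, write $\delta(v)$ for the value at its first position. Write $v'$ for its parent, taking $\delta(v')=0$ at the root. If a block and all its children are clean, then reading from left to right shows that they all have the same value. Therefore $\delta(v)\ne\delta(v')$ for at most $12\kappa+1$ blocks.

Let $r(v)\le5M$ be the total length of the runs of $v$. Up to an error of $10\kappa M$ from the dirty blocks, $\sum_i\delta(i)$ equals
$$\sum_v\delta(v)\,r(v)=\sum_v\big(\delta(v)-\delta(v')\big)\,|v| .$$
Each coefficient on the right is a multiple of $1/p$ with absolute value at most $1$. Replacing each $|v|$ by $Nq^{-j}$, where $j$ is the depth of $v$, adds an error of at most $(12\kappa+1)4M\le52\kappa M$. ∎

### 3.3 Halves and Thirds

Fix $m$, and let $S_q$ be the set of sums of at most $m$ terms $\pm q^j$ with $j\in\mathbb Z$. This set consists of rationals, and $qS_q=S_q$. The incompatibility of short expansions in bases $2$ and $3$ goes back to Senge and Straus (1973). The version needed here has a short proof by rescaling, an idea taken from Furstenberg (1970).

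**Lemma 10.** *Each $S_q$ is closed in $\mathbb R$. For all $\alpha,\beta>0$, there is a $t\in(0,1]$ such that $\alpha S_2\cap\beta S_3\cap[t/2,t]=\varnothing$.*

*Proof.* Take a convergent sequence in $S_q$. Pass to a subsequence in which the number of terms and their signs are fixed, and in which every exponent, and every difference of two exponents, is constant or tends to $\pm\infty$. If the largest exponent tends to $+\infty$, then the terms whose exponents stay at bounded distance from it must sum to zero, since the sequence is bounded. Delete these terms and repeat. The remaining terms are constant or tend to zero, so the limit is in $S_q$.

Suppose the second claim fails. Taking $t=\alpha2^{-j}$ for each large $j$, we obtain $\theta_j\in S_2\cap[1/2,1]$ such that
$$(\alpha/\beta)\,2^{-j}3^{l}\,\theta_j\in S_3\qquad\text{for every }l\in\mathbb Z.$$
Since $\log2/\log3$ is irrational, the numbers $(\alpha/\beta)2^{-j}3^l$ with $j$ large are dense in the positive reals. Choose a sequence of them tending to $\sqrt2$, along which $\theta_j$ tends to some $\theta$. By closedness, $\theta\in S_2\cap[1/2,1]$ and $\sqrt2\,\theta\in S_3$. These two numbers cannot both be rational. ∎

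It follows that two quantities with values near $\alpha S_2$ and $\beta S_3$ cannot stay proportional as we descend a tree.

**Lemma 11.** *For every $m$ there is an $\epsilon\in(0,1/2)$ with the following property. Consider a finite tree with at most two children per node, whose nodes carry weights $a,b\in\mathbb N$. Suppose that each weight of an inner node is the sum of the corresponding weights of its children, and that $a\le1$ at the leaves. Suppose also that, for some $\alpha,\beta>0$ and $E\ge1$, every value of $a$ is within $E$ of $\alpha S_2$ and every value of $b$ is within $E$ of $\beta S_3$. Then every node $Y$ with $a(Y),b(Y)\ge E/\epsilon$ has a descendant $Z$ such that*
$$a(Z)\ge\epsilon\,a(Y)\qquad\text{and}\qquad\frac{b(Z)}{a(Z)}\le(1-\epsilon)\frac{b(Y)}{a(Y)}.$$

*Proof.* Suppose there is a counterexample with $\epsilon=1/i$ for every $i\ge3$. In the $i$th one, put $x(Z)=a(Z)/a(Y)$ and $y(Z)=b(Z)/b(Y)$. These values are within $1/i$ of sets $\alpha_iS_2$ and $\beta_iS_3$. Since $qS_q=S_q$, we may take $\alpha_i\in[1,2]$ and $\beta_i\in[1,3]$. Pass to a subsequence on which they converge to $\alpha_\infty$ and $\beta_\infty$. By assumption, every $Z$ at or below $Y$ with $x(Z)\ge1/i$ satisfies $y(Z)>(1-1/i)x(Z)$.

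Descend from $Y$ to a leaf, always choosing a child with the largest $x$. Along this path $x$ falls from $1$ to at most $1/i$, and it loses at most half its value in one step.

Let $\eta_i$ be the total length of the drops smaller than $1/i$. These drops occupy intervals with disjoint interiors, all lying in $[0,1]$ and within $2/i$ of $\alpha_iS_2$. Because $S_2$ is closed and countable, the measure of this neighborhood in $[0,1]$ tends to zero. Hence $\eta_i\to0$.

Let $Z$ be on the path. Summing over the siblings passed on the way to $Z$ gives
$$1-y(Z)\ge(1-1/i)\big(1-x(Z)-\eta_i\big).$$
We also have $y(Z)\ge x(Z)-1/i$. Thus $|x(Z)-y(Z)|\le\eta_i+1/i$ throughout the path.

Fix $t\in(0,1]$. For every large $i$, the path contains a node with $x(Z)\in[t/2,t]$. By closedness, any limit point of these values belongs to $\alpha_\infty S_2\cap\beta_\infty S_3\cap[t/2,t]$. Since $t$ was arbitrary, this contradicts Lemma 10. ∎

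*Proof of Theorem 5.* Let $G$ have dimension $k$. The relation $\pi_n(i)\le j$ is Presburger-definable. It is therefore a Boolean combination of some number $g$ of linear inequalities, together with congruences to a common modulus $p$. For fixed $n$ and $j$, each inequality changes truth value at most once as $i$ grows. A span is a Boolean combination of at most $2k$ sets $\{i\mid\pi_n(i)\le j\}$. Its parts in $u$ and in $xz$, each string being numbered consecutively, are therefore $(\kappa,p)$-simple for $\kappa=2kg+2$.

Take $\epsilon$ from Lemma 11 with $m=(12\kappa+1)p$, and define $\gamma\in(0,1/8)$ by $\epsilon^{8\gamma}=1-\epsilon$. Let $N=|u|$ be large. We may assume $xz\ne\varepsilon$, since otherwise the root is the required node.

Form a shape by inserting $\sigma_2(N)$ after the first $|x|$ letters of $\sigma_3(|xz|)$, and let $d$ be the labelling from Lemma 6. The total length is at most $2N^2$. We can therefore choose $M=O(\log N)$ so that every span splits fewer than $M/p-2p$ pairs.

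Consider any derivation of $\pi(d\otimes xuz)$. For each node, let $a$ and $b$ count the positions of its span in $u$ and in $xz$, respectively. By Lemma 9, the hypotheses of Lemma 11 hold with $E=63\kappa M$. Lemma 9 also shows that $a$ takes only $\mathrm{polylog}(N)$ different values.

Starting at the root, apply Lemma 11 repeatedly for as long as $a\ge N^{2\gamma}$ and $b\ge E/\epsilon$. After $j$ steps we have $a\ge\epsilon^jN$, and so
$$b/a\le N^\gamma(1-\epsilon)^j\le N^\gamma(a/N)^{8\gamma}.$$
The process stops at a node $Y$ with $a(Y)\ge\epsilon N^{2\gamma}$. If $a(Y)<N^{2\gamma}$, the inequality gives $b(Y)\le N^{16\gamma^2-5\gamma}<1$. Whichever condition stopped the process, we have $b(Y)<E/\epsilon=O(\log N)$.

If $b(Y)=0$, we are done. Otherwise, the nodes below $Y$ with $b>0$ lie on at most $b(Y)$ paths from $Y$ to leaves. Every position of $u$ in the span of $Y$ belongs to a node with $b=0$ whose parent is on one of these paths. Each such node causes $a$ to drop along its path, so there are only $\mathrm{polylog}(N)$ of them. One has $a\ge\epsilon N^{2\gamma}/\mathrm{polylog}(N)\ge N^\gamma$. ∎

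Material that is built in isolation can be lengthened or shortened without affecting anything else.

**Corollary 12.** *Suppose that $\pi$ is semilinear and that $\pi(D\otimes K)$ is an MCFL. There are $\gamma>0$ and integers $B>P\ge1$ with the following property. Let $\Sigma_0\subseteq\Sigma$ and $xuz\in K$, where $u\in\Sigma_0^*$, $|u|\ge B$, and $|xz|\le|u|^{1+\gamma}$. Then $\pi(K)$ contains strings of lengths $|xuz|+P$ and $|xuz|-P$ that are obtained from $\pi(xuz)$ by inserting and deleting only letters of $\Sigma_0$.*

*Proof.* Take a binary grammar $G$ for $\pi(D\otimes K)$. For each $A$ and $\Sigma_0$, consider the tuples in $\mathcal L(G,A)$ whose letters all have second coordinate in $\Sigma_0$. By semilinearity, their lengths form an ultimately periodic set. Let $P$ be a common period of these finitely many sets. For large $B$, the tuple at the node given by Theorem 5 can be replaced by such a tuple that is $P$ letters longer, or by one that is $P$ letters shorter. ∎

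## 4 Structure-Independent Patterns

Examples of impossible rules in the literature take two forms. Some are conditions on sentences, such as the restrictions on length and word counts considered by Graf (2013) and Hao (2019). Others are operations on sentences, such as those of Chomsky (1965) and Kallini et al. (2024). Subsections 4.1 and 4.2 treat these in turn. Subsection 4.3 allows the grammar to count inexactly, and Subsection 4.4 measures the cost of the counting that remains possible.

### 4.1 Constraints

A language is *commutative* if membership depends only on letter counts. It is *bounded* if it is contained in $w_1^*\cdots w_s^*$ for some strings $w_i$. Bounded languages can express any arithmetic condition on the positions of a fixed number of markers. A language is *substitutable* if any two nonempty strings that share one context share all their contexts (Clark and Eyraud, 2007).

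**Theorem 13.** *If $K$ is enforceable, then $K\cap w_1^*\cdots w_s^*$ is regular for all strings $w_1,\dots,w_s$. A language that is bounded, commutative, deterministic context-free, or substitutable is enforceable if and only if it is regular.*

Thus $\mathrm{MOD}_n$ is enforceable, while MIX is not. Nor is the requirement that a marker stand at the midpoint, before the midpoint, or anywhere but the midpoint.

Write $\mathbf e_i$ for the $i$th unit vector. Call $R\subseteq\mathbb N^s$ *recognizable* if there are $B$ and $P\ge1$ such that, for every $i$ and every $\mathbf n$ with $n_i\ge B$, we have $\mathbf n\in R$ if and only if $\mathbf n+P\mathbf e_i\in R$. A finite automaton can check whether a vector of counts belongs to a recognizable set.

**Lemma 14.** *Let $K\subseteq\Sigma_1^*\cdots\Sigma_s^*$, where the $\Sigma_i$ are disjoint. If $\pi$ is semilinear and $\pi(D\otimes K)$ is an MCFL, then*
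$$R=\{\langle|u_1|,\dots,|u_s|\rangle\mid u_i\in\Sigma_i^*,\ u_1\cdots u_s\in K\}$$
*is recognizable.*

*Proof.* Rearrangement preserves letter counts, so $R$ is semilinear. Take $P$ from Corollary 12. For each $i$, let $X_i$ be the semilinear set of all $\mathbf n$ such that exactly one of $\mathbf n$ and $\mathbf n+P\mathbf e_i$ is in $R$.

Suppose that the $i$th coordinate is unbounded on $X_i$. Then $X_i$ contains a ray $\{\mathbf n+t\mathbf v\mid t\in\mathbb N\}$ with $v_i>0$. For large $t$, both $\mathbf n+t\mathbf v$ and $\mathbf n+t\mathbf v+P\mathbf e_i$ meet the length conditions of Corollary 12, with $u=u_i$ and $\Sigma_0=\Sigma_i$. Whichever of them lies in $R$ forces the other into $R$, a contradiction. Hence the $i$th coordinate is bounded on $X_i$ for every $i$, and $R$ is recognizable. ∎

*Proof of Theorem 13.* Regular languages are enforceable, so it remains to consider an enforceable $K$.

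Let $\Sigma_1,\dots,\Sigma_s$ be disjoint copies of $\Sigma$. Let $g$ map each copy back to $\Sigma$, and let $w_i'$ be the copy of $w_i$ over $\Sigma_i$. Put $K'=g^{-1}(K)\cap(w_1')^*\cdots(w_s')^*$. By the closure properties, $D\otimes K'$ is an MCFL. A string of $(w_1')^*\cdots(w_s')^*$ is determined by the lengths of its $s$ parts, so Lemma 14 makes $K'$ regular. Its image $K\cap w_1^*\cdots w_s^*$ is then regular too. This also settles the bounded case.

If $K$ is commutative over $\{a_1,\dots,a_s\}$, apply Lemma 14 to $K\cap a_1^*\cdots a_s^*$. The Parikh image of $K$ is recognizable, so $K$ is regular.

For deterministic context-free languages, I use a theorem of Jančar and Šíma (2021). If such a language $K$ is not regular, then there are nonempty strings $v,x,w,y,z$, and a language $K''$ equal to $K$ or its complement, such that for all $m\ge0$ and $n>0$,
$$\big(vx^mwy^{n-1}z\notin K''\ \text{ and }\ vx^mwy^nz\in K''\big)\iff m=n.$$
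Then $K\cap v^*x^*w^*y^*z^*$ is not regular, contrary to the first part.

Finally, let $K$ be substitutable. Using a barred copy of $\Sigma$, put $K'=\{u\bar v\mid uv\in K\}$, and take the constants of Corollary 12 for $D\otimes K'$. Let $u$ be a prefix of a string in $K$ with $|u|\ge B$, and let $v$ be a shortest string with $uv\in K$. If $|v|\ge|u|$, the corollary applied to $\bar v$ would give a shorter completion. So $|v|<|u|$, and the corollary applied to $u$ gives a shorter nonempty $u'$ with $u'v\in K$.

By substitutability, $u$ and $u'$ have the same completions. Repeating the argument, every string that has a completion has the same completions as some string of length less than $B$. By the Myhill–Nerode Theorem, $K$ is regular. ∎

### 4.2 Operations

A rearrangement may use unrelated permutations at different lengths, and it need not even be computable. Preserving mild context-sensitivity nevertheless forces it to be finite-state.

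**Theorem 15.** *For every rearrangement $\pi$, the following are equivalent.*

*(a) $\pi(L)$ is an MCFL for every context-free language $L$.*

*(b) $\pi(L)$ is an MCFL for every MCFL $L$.*

*(c) Over every alphabet, $\pi$ is computed by a deterministic two-way finite-state transducer.*

*Proof.* The MCFLs are the output languages of deterministic tree-walking transducers (Weir, 1992), and this class is closed under deterministic two-way finite-state transductions (Engelfriet et al., 1980). So (c) implies (b), which in turn implies (a).

Assume (a). In each string of $\pi(a^*bc^*)$, put a prime on every letter that precedes $b$. The result is an MCFL. The letter counts of the string obtained from $a^{i-1}bc^{n-i}$ determine $n$, $i$, and $\pi_n(i)$ by linear formulas. Hence $\pi$ is semilinear.

Let $K$ consist of the strings $w\in a_1^*a_2a_3^*a_4a_5^*$ such that $a_2$ precedes $a_4$ in $\pi(w)$. Then $\pi(D\otimes K)$ is the intersection of the MCFL $\pi(D\otimes a_1^*a_2a_3^*a_4a_5^*)$ with a regular language. By Lemma 14, $K$ is regular.

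By Büchi's (1960) theorem, the relation "$i<j$ and $\pi_n(i)<\pi_n(j)$" is therefore definable in monadic second-order logic over the positions of the input. So are the output order and its successor relation. String functions definable in this way are computed by deterministic two-way finite-state transducers (Engelfriet and Hoogeboom, 2001). ∎

Reversal and the exchange of odd and even words satisfy (c). Exchanging the two halves of a sentence does not, and neither does moving its first word to the middle, because in both cases the language $K$ above is not regular. Kallini et al. (2024) consider shuffles that fix a separate permutation for each length. If these permutations are chosen independently and uniformly, then (c) fails with probability $1$, since there are only countably many transducers.

### 4.3 Approximate Counting

A grammar that cannot compare two counts exactly might still recognize when one is far larger than the other. The following definition leaves the grammar free to do as it likes on close cases.

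**Definition 16.** For $f:\mathbb N\to\mathbb N$ with $f(n)\ge n$, let $K_f=\{w\in\{a,b\}^*\mid |w|_b\ge f(|w|_a)\}$. We say that $f$ is a *sufficient margin* if, for every context-free $L$ and every letter-to-letter homomorphism $h$ into $\{a,b\}^*$, there is an MCFL $L'$ with
$$L\cap h^{-1}(K_f)\subseteq L'\subseteq L\cap h^{-1}(K_{\mathrm{id}}).$$

**Theorem 17.** *The function $f$ is a sufficient margin if and only if there is an $\epsilon>0$ such that $f(n)\ge n^{1+\epsilon}$ for all large $n$.*

In particular, no constant ratio is sufficient, whatever the dimension of the grammar.

*Proof.* Suppose $f$ is sufficient. Take $L=D\otimes\{a,b\}^*$, with $h$ the second projection, and let $G$ be a binary grammar for $L'$. Take $\gamma$ from Theorem 5. If $f(n)\le n^{1+\gamma}$ for arbitrarily large $n$, apply that theorem with $x=\varepsilon$, $u=a^n$, and $z=b^{f(n)}$. For large $n$, some nonterminal $A$ then derives a tuple $\mathbf x$ that is longer than $\mathbf c_A$ and has only $a$s as second coordinates. The string $\mathbf c_A\odot\mathbf x\in L'$ has more $a$s than $b$s, a contradiction.

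Conversely, suppose $f(n)\ge n^{1+\epsilon}$ for $n\ge n_0$. Choose $\eta\in(0,1/100)$ with
$$(1/2+3\eta)^{1+\epsilon}\le1/2-3\eta,$$
and choose an integer $r\ge\max(n_0,100/\eta)$. Take a grammar for $L$ in Chomsky normal form, treating the empty string separately. Regard each preterminal and its terminal as one leaf.

A *piece* of a parse tree is any set of its nodes. For a piece, let $a$ and $b$ count its leaves of the two classes, and let $\partial$ count the edges with exactly one end in it. Call the piece *good* if $\partial\le r$, $b\ge a$, and either $a<r$ or $b\ge a^{1+\epsilon}$. The whole parse tree of a string in $L\cap h^{-1}(K_f)$ is good.

I claim that a good piece with $b\ge4r$ is the disjoint union of two good pieces with smaller $b$. View $a$, $b$, and $\partial$ as weights on the nodes of the tree, supported on the piece.

For a weight of total at most $W$, we can delete at most $1/\eta$ nodes so that each remaining component weighs at most $\eta W$. To do so, repeatedly delete a lowest node whose remaining subtree is heavier than $\eta W$. Carry this out for all three weights, and keep the deleted nodes as singleton components. We have cut at most $9/\eta$ edges, and the three weights of each component are at most $\eta\max(a,r)$, $\eta b$, and $\eta r$.

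Consider all ways of taking a fraction of each component so as to obtain exactly half of each weight. These form a nonempty polytope, and a vertex of it has at most three non-integer coordinates. Rounding these divides the piece into two parts, each satisfying
$$a'\le a/2+3\eta\max(a,r),\qquad b'\ge(1/2-3\eta)b,\qquad\partial'\le r/2+3\eta r+9/\eta\le r.$$
If $a\ge r$, the choice of $\eta$ gives $b'\ge(a')^{1+\epsilon}$. If $a<r$, then $a'<r\le b'$. This proves the claim.

It remains to assemble the pieces with an MCFG. A piece with $\partial\le r$ consists of at most $r+1$ connected tree fragments, with at most $r$ holes in all. A nonterminal records the categories of the roots and holes of such a list of fragments. A fragment with $j$ holes contributes the $j+1$ strings around its holes.

Terminal rules introduce the finitely many lists with $a\le b<4r$. Binary rules combine two lists by plugging roots into holes of the same category, without creating cycles. The start symbol describes one complete parse tree. Every generated string is in $L$ and has $a\le b$. By the claim, every string in $L\cap h^{-1}(K_f)$ is generated. ∎

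### 4.4 Modular Counting

Since $\mathrm{MOD}_n$ is regular, it cannot be excluded on grounds of generative capacity. Hao (2019) reports a reviewer's observation that intersection with $\mathrm{MOD}_n$ multiplies the size of a context-free grammar by $n^2$. For $D$, this construction has a rule $S_{i+j}\to S_iS_j$ for every pair of residues.

That construction gives only an upper bound, whereas an explanation based on grammar size needs a lower bound. Indeed, repeated doubling gives $\mathrm{MOD}_n$ itself a grammar of size $O(\log n)$. In the presence of phrase structure, however, the quadratic cost is essentially unavoidable.

**Theorem 18.** *For every $k$ there is a $C$ such that, for all large $n$, every $k$-MCFG generating $D\cap\mathrm{MOD}_n$ has size at least $n^2/(\log n)^C$.*

*Proof.* Let $G$ be such a grammar, and assume $|G|\le n^2$. All implicit constants depend only on $k$. Every tuple derived by $A$ has length congruent to $-|\mathbf c_A|$ modulo $n$. Call this the *residue* of $A$.

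Put $t=20k+7$ and $N_0=n^6$. Call $\mathbf N=\langle N_1,\dots,N_t\rangle$ *admissible* if $N_0\le N_i<2N_0$ for all $i$ and $n$ divides $\sum_iN_i$. For each admissible $\mathbf N$, label $\sigma_2(N_1)\cdots\sigma_2(N_t)$ as in Lemma 6, with $M=O(\log n)$ large enough for Lemma 9. Fix a derivation of the resulting string, and call the $t$ factors its *segments*.

Apply Lemma 9 to each segment with $p=1$. Every span has $\theta_iN_i+O(\log n)$ positions in segment $i$, where the $\theta_i$ belong to a set $\Theta$ of size $\mathrm{polylog}(n)$ that does not depend on $\mathbf N$. We take $\theta_i=0$ if the span misses segment $i$. In particular, each of these derivations has only $\mathrm{polylog}(n)$ different span sizes. Note also that a span meets at most $2k$ segments without containing them.

I claim that each derivation has sibling nodes $Y_1,Y_2$ and distinct segments $i,j,l$ such that

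- $Y_1$ has at least $n^2$ positions in segment $i$ and misses segment $j$;
- $Y_2$ has at least $n^2$ positions in segment $j$; and
- both miss segment $l$.

To see this, choose an interval $J\subseteq[(8k+2)N_0,(8k+3)N_0]$ of length $n^5$ that contains no span size. Let $Y$ be a lowest node whose span size is above $J$. It meets at least $4k+1$ segments, so it contains at least $2k+1$. Each of its children has size below $J$ and therefore meets at most $10k+3$ segments. Hence any two children miss a common segment $l$.

Call a child *large* if it has at least $n^2$ positions in some segment. The other children and the terminals of the rule contribute at most $|G|tn^2<n^5$ positions. So $Y$ has at least two large children. Let $Z$ be one of them. Among the segments contained in $Y$, some segment $j$ lies wholly inside or wholly outside $Z$.

If it lies inside, take $Y_2=Z$ and let $Y_1$ be another large child. If it lies outside, take $Y_1=Z$. Some other child $Y_2$ then has at least $(N_0-|G|)/|G|\ge n^2$ positions in segment $j$. This proves the claim.

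Let $Q$ be the set of pairs of residues that occur on siblings in any of the chosen derivations. A rule used in one of them has only $\mathrm{polylog}(n)$ different residues on its right-hand side. Thus $|Q|\le|G|\,\mathrm{polylog}(n)$.

By the claim, for every admissible $\mathbf N$ there are a pair $\langle\rho,\rho'\rangle\in Q$, indices $i,j,l$, and vectors $\boldsymbol\theta,\boldsymbol\theta'\in\Theta^t$ such that
$$\theta_j=\theta_l=\theta'_l=0,\qquad\theta_i,\theta'_j\in[n/N_0,\,2],$$
and such that $\boldsymbol\theta\cdot\mathbf N$ and $\boldsymbol\theta'\cdot\mathbf N$ are within $E=O(\log n)$ of $\rho+n\mathbb Z$ and $\rho'+n\mathbb Z$, respectively. There are $|G|\,\mathrm{polylog}(n)$ choices of these data.

Fix one choice, and draw an admissible $\mathbf N$ uniformly at random. Because $n$ divides $N_0$, the coordinates other than $N_l$ are independent and uniform. As $N_i$ varies with the others fixed, $\boldsymbol\theta\cdot\mathbf N$ comes within $E$ of at most $3\theta_iN_0/n$ points of $\rho+n\mathbb Z$. Each such point accounts for at most $(2E+2)/\theta_i$ values of $N_i$. So the first condition holds with probability at most $6(E+1)/n$.

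The first condition does not involve $N_j$. Varying $N_j$ therefore gives the same bound for the conditional probability of the second. Since every admissible $\mathbf N$ is covered by some choice of data,
$$1\le|G|\,\mathrm{polylog}(n)\cdot\frac{36(E+1)^2}{n^2}.\qquad∎$$

## 5 Conclusion

An MCFG can count freely in simple settings, but it loses most of that ability when it must also generate branching phrase structure. Of the conditions on word counts and marker positions, only thresholds and congruences can be imposed on every context-free language. Positional reordering must likewise be finite-state. Comparisons of magnitude require a polynomial margin, and congruences require grammars of nearly quadratic size.

These results separate patterns that Distributional Learning treats alike. Both MIX and $\mathrm{MOD}_n$ are substitutable, but only the second is enforceable, and well-nestedness is not needed to tell them apart. Copying divides in a similar way. As an operation it is a two-way finite-state transduction, so it preserves the MCFLs. As a constraint requiring two strings to be identical, it has a non-regular intersection with $a^*\#a^*$, so it is not enforceable. Theorem 18 supplies the lower bound that the grammar-size account of $\mathrm{MOD}_n$ requires, for every fixed dimension.

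The results have limits. A particular base language may tolerate a non-regular constraint, as in Example 1. Theorem 18 says nothing about grammars whose dimension grows with $n$. I have also not proved that *every* enforceable language is regular. Any exception would have to satisfy Corollary 12 and have a regular intersection with every $w_1^*\cdots w_s^*$. Finally, finite-state rules such as reversal, or fronting the first auxiliary, remain available. For the patterns classified here, it is this finite-state remainder that Universal Grammar or a theory of learning still has to explain.
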